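\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}
\title{Necessary and Sufficient Conditions for the Convergence of a Studentized Truncated Sample Mean without Regular Variation Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Studentized truncated mean of an i.i.d. sample with infinite variance, allowing observations of either sign and arbitrary centering constants. Under a mild condition on the truncation, which cannot be dropped, we prove that the statistic has a limit law that is neither normal nor carried by $\{-1,1\}$ if and only if the distribution is attracted to a non-normal stable law, the expected number of discarded observations converges, and the normalized centering converges. The limit law determines all four parameters. Thus regular variation, which underlies the hypotheses of Tang and Han, is a consequence of convergence. With no truncation and no centering, the result reduces to the theorem of Chistyakov and G\"otze.
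\end{abstract}

\section{Introduction}

When observations have infinite mean or variance, one may discard those above a level $b_n$ and apply Student's test to the truncated mean. Tang and Han [12] studied the resulting statistic $T_n$ for nonnegative observations. They assumed that the truncated moments behave as they do for a regularly varying tail of index $\alpha\in(0,2)$. Their main theorem describes the limit of $T_n$ through the expected number $h_n$ of discarded observations. The limit is normal when $h_n\to\infty$, a ratio $\xi/\sqrt\eta$ of infinitely divisible variables when $h_n\to h\in(0,\infty)$, and $-\infty$ or a ratio of stable variables when $h_n\to0$. For deterministically normalized sums, such regimes were found earlier by Chakrabarty and Samorodnitsky [3].

The normal limit is now understood without tail assumptions. Gin\'e, G\"otze and Mason [5] treated i.i.d. sequences and Mason [9] studied triangular arrays. Li et al. [7] recently settled arbitrary independent arrays, proving a conjecture of Shao [11].

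Much less is known about other limits. The closest result is due to Chistyakov and G\"otze [4], who proved a conjecture of Logan et al. [8]: if Student's statistic of an i.i.d. sample has a limit law not carried by $\{-1,1\}$, then the distribution is attracted to a stable law. There the summands and the hypothesized mean are fixed. For $T_n$ both change with $n$, and the limit may have a tail heavier than any Gaussian tail.

This raises a question. Can a suitable choice of truncation levels and centering constants offset an irregular tail and give a non-normal limit? We show that it cannot, under a condition which holds for \emph{every} distribution when $b_n$ is nondecreasing and $b_{2n}/b_n$ is bounded.

The proof compares the tails of the limit law with large deviations of a L\'evy process. We use the quadratic exponential tilting of Shao [10], which is also a tool in [6] and [7]. We then reduce the problem to a Dirichlet problem for the Ornstein--Uhlenbeck operator. Its eigenfunctions are the parabolic cylinder functions that occur in [8] and in square-root boundary problems [2].

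Section 2 introduces the statistic and the limit laws. Section 3 gives the necessary and sufficient conditions. Section 4 applies them to the test of [12] and shows that a condition on the truncation is needed. Section 5 concludes, and the proofs are in the Appendix.

\section{The test statistic and the truncated sequence}

Let $X,X_1,X_2,\dots$ be i.i.d. real random variables with distribution $F$ and $\E X^2=\infty$. Let $b_n\in(0,\infty]$ tend to infinity, and let $m_n$ be arbitrary real numbers. Put $Y_{nk}=X_kI(|X_k|\le b_n)$, $\hat\mu_n=n^{-1}\sum_{k\le n}Y_{nk}$ and
\[
T_n=\frac{n(\hat\mu_n-m_n)}{[\sum_{k\le n}(Y_{nk}-\hat\mu_n)^2]^{1/2}},\qquad
h_n=n\PP(|X|>b_n),\qquad v_n=\frac{n\E Y_{n1}^2}{b_n^2}.
\]
We set $T_n=0$ if its denominator vanishes, and $v_n=0$ if $b_n=\infty$. Our only condition is
\[
\text{either $\{h_n\}$ is bounded or $\{v_n\}$ is unbounded.}\tag{C}
\]
For i.i.d. observations, conditions (II) and (II)$'$ of [12] give $v_n\sim\alpha h_n/(2-\alpha)$, so they imply (C). The following lemma shows that (C) is much weaker.

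\head{Lemma 1.} \textit{Condition (C) holds in each of the following cases.\\
(a) $F$ is arbitrary, and $b_n$ is finite and nondecreasing with $b_{2n}\le Kb_n$ for some $K$.\\
(b) $\{b_n\}$ is arbitrary, and $\limsup_{x\to\infty}\PP(|X|>Kx)/\PP(|X|>x)<1$ for some $K$.}
\medskip

Let $\chi(y)=y/(1+y^2)$ and $W(x)=\E\min(X^2/x^2,1)$. For $0<\alpha<2$ and $0\le p\le1$, write $F\in D(\alpha,p)$ if $\PP(|X|>x)$ is regularly varying with index $-\alpha$ and $\PP(X>x)/\PP(|X|>x)\to p$. In this case choose $a_n$ with $n\PP(|X|>a_n)\to1$. Write $F\in D(2)$ if $\PP(|X|>x)=o(W(x))$, and then choose $a_n$ with $nW(a_n)\to1$. These are the stable and normal domains of attraction. In both cases put
\[
\gamma_n=nm_n/a_n-n\E\chi(X/a_n).
\]

To describe the limits, let
\[
\nu_{\alpha,p}(dy)=\alpha|y|^{-1-\alpha}\{pI(y>0)+(1-p)I(y<0)\}\,dy .
\]
Let $U$ be the value at time 1 of the L\'evy process with characteristic exponent $\int(e^{i\theta y}-1-i\theta\chi(y))\nu_{\alpha,p}(dy)$, and let $Q$ be the sum of its squared jumps up to time 1. For $h\in[0,\infty)$ and $\gamma\in\R$, let $\mathcal Z(\alpha,p,h,\gamma)$ be the law of
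\[
(U-\gamma)/\sqrt Q\quad\text{given that no jump exceeds $h^{-1/\alpha}$ in modulus.}
\]
For $h=0$ there is no conditioning. This law has no atoms. Indeed, given the other jumps, the jump $y$ of largest modulus has a continuous law, and for $q>0$ the function $(y+u)/\sqrt{y^2+q}$ takes each value at most twice.

\section{Asymptotic distributions of the test statistic}

We begin with the sufficient conditions. They are of a classical kind (compare [3], [8], [9], [12]).

\head{Theorem 1.} \textit{(i) If $F\in D(\alpha,p)$, $h_n\to h<\infty$ and $\gamma_n\to\gamma\in\R$, then $T_n\Rightarrow\mathcal Z(\alpha,p,h,\gamma)$.\\
(ii) If $F\in D(2)$, $\{h_n\}$ is bounded and $\gamma_n\to\gamma\in\R$, then $T_n\Rightarrow N(-\gamma,1)$.\\
(iii) If, in (i) or (ii), $\gamma_n\to\pm\infty$ instead, then $T_n\to\mp\infty$ in probability.}
\medskip

The next theorem says that Studentization loses none of the parameters.

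\head{Theorem 2.} \textit{Distinct quadruples $(\alpha,p,h,\gamma)$ give distinct laws $\mathcal Z(\alpha,p,h,\gamma)$, and none of these laws has the form $N(m,1)$.}
\medskip

The following converse is our main result.

\head{Theorem 3.} \textit{Assume (C).\\
(i) $T_n$ converges in distribution to a law that is neither of the form $N(m,1)$ nor carried by $\{-1,1\}$ if and only if
\[
F\in D(\alpha,p)\ \text{for some }\alpha\in(0,2),\ p\in[0,1],\qquad h_n\to h<\infty,\qquad\gamma_n\to\gamma\in\R .
\]
The limit is then $\mathcal Z(\alpha,p,h,\gamma)$.\\
(ii) If $T_n$ has a limit law carried by $\{-1,1\}$, then $\PP(|X|>x)$ is slowly varying.\\
(iii) If $\{h_n\}$ is bounded, then $T_n\Rightarrow N(m,1)$ if and only if $F\in D(2)$ and $\gamma_n\to-m$.}

\head{Remark 1.} The choice $b_n=\infty$, $m_n=0$ gives the characterization of [4] for infinite variance. We have not found part (i) for general $m_n$ in the literature, even when $b_n=\infty$. Part (iii) is included for completeness; standard normal limits are characterized in full generality in [7].

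\head{Remark 2.} The necessity proof of Theorem 2(ii) in [12] excludes the subsequential limits $0$ and $\infty$ of $h_n$, but does not compare two finite positive limits. Theorem 2 above supplies this step, also for the non-identically distributed observations allowed there.

\section{The test of the truncated mean}

For the statistic of [12] under the null hypothesis, the centering condition disappears.

\head{Theorem 4.} \textit{Let $X\ge0$, $b_n<\infty$ and $m_n=\E Y_{n1}$, and assume (C). Then $T_n$ converges in distribution to a law other than $N(0,1)$ if and only if $\PP(X>x)$ is regularly varying with index $-\alpha$ and either\\
(i) $0<\alpha<2$ and $h_n\to h\in(0,\infty)$, or\\
(ii) $1<\alpha<2$ and $h_n\to h=0$.\\
The limit is $\mathcal Z(\alpha,1,h,\gamma)$ with $\gamma=\int\{yI(y\le h^{-1/\alpha})-\chi(y)\}\nu_{\alpha,1}(dy)$, and it determines $\alpha$ and $h$.}
\medskip

In case (i) the limit is the law of $\xi/\sqrt\eta$ in [12]. As an example, the St.~Petersburg distribution $\PP(X=2^k)=2^{-k}$ satisfies Lemma 1(b). For it, no truncated sequence at all produces a limit law other than $N(0,1)$.

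Condition (C) cannot be removed from Theorems 3 and 4.

\head{Theorem 5.} \textit{For each $\alpha\in(0,2)$ there are $X\ge0$ and finite $b_n\uparrow\infty$ such that, with $m_n=\E Y_{n1}$, $T_n$ converges to the law in Theorem 4 with $h=1$, although $F$ lies in no stable domain of attraction.}

\section{Conclusion}

Under (C), a non-normal limit of the Studentized truncated mean forces a regularly or slowly varying tail, whatever centering is used. Apart from laws on $\{-1,1\}$, the non-normal limits form an identifiable four-parameter family, and we have given exact conditions for convergence to each member. Our converse concerns identically distributed observations. We do not claim it for general independent ones.

\section*{APPENDIX: Proofs of Lemma 1 and the Theorems}

Write $S_n=\sum_kY_{nk}-nm_n$ and $V_n^2=\sum_kY_{nk}^2$. The symbol $\Pi(a)$ denotes a Poisson variable with mean $a$.

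Since $\E X^2=\infty$, we have $V_n^2/n\to\infty$ in probability. For each $K$,
\[
\Big|\sum_kY_{nk}\Big|\le Kn+V_n\,(\#\{k\le n:|X_k|>K\})^{1/2}.
\]
Hence $(\sum_kY_{nk})^2/(nV_n^2)\to0$ in probability, and we may replace $T_n$ by $S_n/V_n$. The same splitting, with $x^2W(x)\to\infty$, gives
\[
(\E Y_{n1})^2=o(\E Y_{n1}^2),\qquad(\E\chi(X/x))^2=o(W(x)).\tag{A.1}
\]

\head{Proof of Lemma 1.} Suppose $v_n\le C$ for all $n$. In case (a), $n\PP(b_n<|X|\le b_{2n})\le K^2C/2$. Summing over $n,2n,4n,\dots$ gives $h_n\le K^2C$. In case (b), there is $\delta>0$ such that $\delta h_n\le n\PP(b_n/K<|X|\le b_n)\le K^2C$ for large $n$. \hfill$\square$

\subsection*{A.1 Reduction to L\'evy processes}

A \emph{triplet} $\tau=(\sigma,\nu,l)$ consists of numbers $\sigma,l\ge0$ and a L\'evy measure $\nu$ on $\R\setminus\{0\}$. Put $\nu^*=\nu+l\delta_\infty$ on the one-point compactification of $\R$. Call $\tau$ \emph{trivial} if $\sigma=0$ and $\nu=0$, and \emph{finite} if $\sigma=0$ and $\nu(\R)<\infty$. Call it \emph{regular} if it is not finite and $l=0$. For $\lambda>0$ define the analytic function
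\[
\Lambda(\theta,\lambda)=\sigma^2(\theta^2/2-\lambda)+\int(e^{\theta y-\lambda y^2}-1-\theta\chi(y))\,\nu(dy)-l .
\]

Consider the L\'evy process with Gaussian variance $\sigma^2$, jump intensity $\nu^*$ and zero drift relative to $\chi$. From its jumps up to time $t$, delete by independent thinning a Poisson subset of intensity $\kappa_t\le t\nu^*$. We always require that, for a constant $H$ and some $b=b(t)\in[0,\infty]$,
\[
\kappa_t\text{ has mass at most }H,\quad\kappa_t=0\text{ on }\{|y|<b\},\quad\kappa_t=t\nu\text{ on }\{b<|y|<\infty\}.\tag{A.2}
\]
Let $U_t$ be the resulting value, and let $Q_t$ be $\sigma^2t$ plus the sum of the squared retained jumps. A retained jump to $\infty$ makes $Q_t=\infty$. \emph{All events and expectations involving $(U_t,Q_t)$ are restricted to $\{Q_t<\infty\}$.} Then
\[
\log\E e^{\theta U_t-\lambda Q_t}=t\Lambda(\theta,\lambda)-\int(e^{\theta y-\lambda y^2}-1)\,\kappa_t(dy)=t\Lambda(\theta,\lambda)+O(1).\tag{A.3}
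\]
Given a number $c_t$, put $Z_t=(U_t-c_t)/\sqrt{Q_t}$ on $\{0<Q_t<\infty\}$.

\head{Lemma 2.} \textit{Suppose $h_n\le H$, $x_j\to\infty$, $w_j\to0$ and, weakly on $\R\cup\{\infty\}$,
\[
w_j^{-1}(y^2\wedge1)\PP(X/x_j\in dy)\to\sigma^2\delta_0+(y^2\wedge1)\nu^*(dy).\tag{A.4}
\]
Let $n=n_j\sim t/w_j$ and $c(j)=nm_n/x_j-n\E\chi(X/x_j)$. Along a subsequence there is $\kappa_t$ satisfying (A.2) such that
\[
\E f(S_n/x_j+c(j),V_n^2/x_j^2)\to\E f(U_t,Q_t)
\]
for every bounded continuous $f$ that vanishes when its second argument is large. If also $T_n\Rightarrow\mu$, then $c(j)$ is bounded, and for any of its limit points $c_t$,}
\[
\PP(Z_t\in\cdot)\le\mu(\cdot),\qquad U_t=c_t\ \text{ a.s. on }\{Q_t=0\}.\tag{A.5}
\]

\head{Proof.} Pass to a subsequence along which $b_n/x_j$ and the measures $n\PP(X/x_j\in dy,|X|>b_n)$ converge. Let $\kappa_t$ be the limit measure without its atom at 0. It satisfies (A.2).

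Write $\E\exp(i\theta Y_{n1}/x_j-\lambda Y_{n1}^2/x_j^2)=1+\delta_j$. The integrand of $\Lambda$, divided by $y^2\wedge1$, extends continuously to $\R\cup\{\infty\}$. So $n\delta_j-i\theta n\E\chi(X/x_j)$ converges to the middle expression of (A.3), with $i\theta$ in place of $\theta$. By (A.1), $n|\delta_j|^2\to0$. The first assertion follows from the continuity theorem, applied to the laws weighted by $\exp(-V_n^2/x_j^2)$.

Now let $T_n\Rightarrow\mu$. Since $\PP(Q_t<\infty)>0$, tightness of $S_n/V_n$ forces $c(j)$ to be bounded. It also excludes $\PP(Q_t=0,U_t\ne c_t)>0$. The inequality in (A.5) follows from the continuity of $u/\sqrt q$ on $q>0$. \hfill$\square$

\head{Proof of Theorem 1.} Take $x_n=a_n$ and $w_n=1/n$. By Karamata's theorem [1], (A.4) holds with the triplet $(0,\nu_{\alpha,p},0)$ in (i), and $b_n/a_n\to h^{-1/\alpha}$. In (ii) it holds with $(1,0,0)$. In both cases $0<Q_1<\infty$ a.s., so Lemma 2 gives all three assertions. \hfill$\square$
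\medskip

For the converse, suppose $h_n\le H$ and $T_n\Rightarrow\mu$. Take any $x_j\to\infty$ and put $w_j=W(x_j)$. For rational $\rho>0$ choose $x_j(\rho)$ with $W(x_j(\rho))=\rho w_j$ and $x_j(1)=x_j$. Along a diagonal subsequence, each pair $(x_j(\rho),w_j)$ satisfies (A.4) with a triplet $\tau_\rho$, and the limit in (A.4) has total mass $\rho$.

For each $t>0$, apply Lemma 2 to all $\rho$ along a further subsequence. This gives variables $Z_t^\rho$ satisfying (A.2) and (A.5). The next lemma shows that finitely many of them account for a far tail of $\mu$.

\head{Lemma 3.} \textit{(i) If all $\tau_\rho$ are trivial, then $\mu$ is carried by $\{-1,1\}$.\\
(ii) For $r,M>0$ there is a finite set $\mathcal R$ such that, for large $t$ and all $x\ge r\sqrt t$,
\[
\mu((x,\infty))\le\sum_{\rho\in\mathcal R}\PP(Z_t^\rho\ge x)+e^{-Mt}.
\]
The same holds for the left tail.}

\head{Proof.} Fix $t$, a rational $\varepsilon>0$, an integer $N$ and $C>2$. Put $\xi_0=\infty$ and $\xi_i=x_j(i\varepsilon)$ for $1\le i\le N$. One of the following events occurs:
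\[
V_n\le\xi_N/C;\qquad V_n/\xi_i\in[1/C,C]\text{ for some }i\ge1;\qquad C\xi_{i+1}<V_n<\xi_i/C\text{ for some }i<N.
\]
We let $j\to\infty$ and then $C\to\infty$. The first event has limiting probability at most $\PP(Q_t=0)$ for the triplet $\tau_{N\varepsilon}$, which is at most $e^{H-tN\varepsilon}$. The second is described by $Z_t^{i\varepsilon}$.

For the third, consider the terms with $|Y_{nk}|\le\xi_{i+1}$. Their sum minus $nm_n$ is $O_P(\xi_{i+1})$, by Chebyshev's inequality and the boundedness of $c(j)$. Their sum of squares is $O_P(\xi_{i+1}^2)$. On the third event all other terms have modulus in $(\xi_{i+1},\xi_i/2]$. The number $N_i$ of terms in this range is binomial, with mean at most
\[
\tfrac43n\{W(\xi_{i+1})-W(\xi_i)\}\to\tfrac43t\varepsilon .
\]
On this event $|S_n|/V_n\le\sqrt{N_i}+O_P(1/C)$, by the Cauchy--Schwarz inequality. Hence, for $x>1$,
\[
\mu((x,\infty))\le\sum_{i=1}^N\PP(Z_t^{i\varepsilon}\ge x)+N\PP(\Pi(2t\varepsilon)\ge(x-1)^2)+e^{H-tN\varepsilon}.
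\]
Choosing $\varepsilon$ small and then $N$ large proves (ii).

In (i), the second event has vanishing probability. On the third, $N_i\le1$ implies $|S_n|/V_n=1+O_P(1/C)$. Taking $t=1$ gives $\mu(\R\setminus\{-1,1\})\le4N\varepsilon^2+e^{H-N\varepsilon}$, which can be made arbitrarily small. \hfill$\square$

\subsection*{A.2 Large deviations}

Lemmas 4 and 5 apply to any triplet with a family $(\kappa_t,c_t)_{t>0}$ satisfying (A.2) and (A.5).

\head{Lemma 4.} \textit{(i) Let $(u,q)=(\Lambda_\theta,-\Lambda_\lambda)$ at a point $(\theta,\lambda)$. For each neighbourhood $O$ of $(u,q)$,
\[
\liminf_{t\to\infty}t^{-1}\log\PP((U_t,Q_t)/t\in O)\ge-\{\theta u-\lambda q-\Lambda(\theta,\lambda)\}.
\]
(ii) For $\varepsilon,M>0$ there is $C$ such that $\PP(|U_t|>Ct+\varepsilon\sqrt{tQ_t})\le e^{-Mt}$ for large $t$.\\
(iii) For $r,M>0$ there is $\delta>0$ such that $\PP(|Z_t|\ge r\sqrt t,\ Q_t<\delta t)\le e^{-Mt}$ for large $t$.\\
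(iv) For a finite triplet, $Z_t^2$ is at most the number of retained jumps.}

\head{Proof.} (i) Tilt the law by $e^{\theta U_t-\lambda Q_t}$. By (A.3) at nearby points and the exponential Chebyshev inequality, $(U_t,Q_t)/t\to(u,q)$ in probability under the tilted law. Undoing the tilt on small neighbourhoods gives the bound.

(ii) Let $N$ count the retained jumps of modulus greater than $L$. Their sum has modulus at most $\sqrt{NQ_t}$. For $L$ large, $\PP(N>\varepsilon^2t)\le e^{-(M+1)t}$. The rest $U_t'$ of $U_t$ satisfies $\log\E e^{\pm U_t'}\le C_Lt+H$, so Chebyshev's inequality applies to it.

(iv) Here $U_t-c_t$ is the sum of the retained jumps plus a constant. The constant is zero by (A.5), since $\PP(Q_t=0)>0$. Now use the Cauchy--Schwarz inequality.

(iii) If the triplet is not finite, then $\Lambda(0,\lambda)\to-\infty$ as $\lambda\to\infty$, and $\PP(Q_t<\delta t)\le\exp\{t\Lambda(0,\lambda)+t\lambda\delta+H\}$. If it is finite, (iv) gives $Z_t^2\le Q_t/\eta^2+N'$, where $N'$ counts the jumps of modulus at most $\eta$. Choose $\eta$ so small that $\PP(N'\ge r^2t/2)\le e^{-Mt}$, and take $\delta=\eta^2r^2/2$. \hfill$\square$
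\medskip

For $a,z\in\R$ and $s>0$ put
\[
\Psi_a(z,s)=\Lambda(zs,s^2/2)-azs,\qquad I_a=\{z:\Psi_a(z,s)\le0\text{ for all }s>0\}.
\]
We have
\[
\partial_z^2\Psi_a(z,s)=\sigma^2s^2+\int(sy)^2e^{zsy-s^2y^2/2}\nu(dy)=-s^2\Lambda_\lambda(zs,s^2/2).\tag{A.6}
\]
Thus $I_a$ is a closed interval. It is bounded above if $\sigma>0$ or $\nu((0,\infty))>0$, and bounded below in the mirror case.

\head{Lemma 5.} \textit{Let $t\to\infty$ along a sequence with $c_t/t\to a$. Let $z\in I_a\setminus\{0\}$ and $r>0$, and suppose
\[
\limsup t^{-1}\log\PP(\sgn(z)Z_t\ge r\sqrt t)\ge-z^2r^2/2 .
\]
Then there is $s>0$ with $\Psi_a(z,s)=0$ and $\partial_z^2\Psi_a(z,s)=z^2r^2$.}

\head{Proof.} Take $z>0$; the other case is symmetric. Use Lemma 4(ii) with $\varepsilon=r/2$ and Lemma 4(iii), both with $M>z^2r^2/2$. Outside the two exceptional events, $Z_t\ge r\sqrt t$ places $(U_t-c_t,Q_t)/t$ in a fixed compact subset of $\{(u,q):q>0,\ u\ge r\sqrt q\}$.

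By compactness, this set contains a point $(u,q)$ each of whose neighbourhoods is visited with a probability satisfying the assumed lower bound. Chebyshev's inequality and (A.3) then give
\[
\theta u-\lambda q-\Lambda(\theta,\lambda)+a\theta\le z^2r^2/2\qquad\text{for all }\theta\in\R,\ \lambda>0 .
\]
Put $s=zu/q$. At $(\theta,\lambda)=(zs,s^2/2)$ the left side is $z^2u^2/(2q)-\Psi_a(z,s)\ge z^2r^2/2$. Hence $u=r\sqrt q$, $\Psi_a(z,s)=0$, and this point is a maximizer. So $q=-\Lambda_\lambda$ there, and (A.6) gives $\partial_z^2\Psi_a=s^2q=z^2r^2$. \hfill$\square$
\medskip

Different values of $r$ give different zeros $s$. So if Lemma 5 applies to uncountably many $r$ with the same triplet, $a$ and $z$, then $\Psi_a(z,\cdot)\equiv0$ by analyticity.

We now separate two cases. We change the signs of all variables when convenient.

\head{The light case:} $\int e^{\delta x^2}\mu(dx)<\infty$ for some $\delta>0$. Let
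\[
z_0=\sup\Big\{z>0:\int e^{z^2x_+^2/2}\mu(dx)<\infty\Big\}.
\]
We have $zs(U_t-c_t)-s^2Q_t/2\le(zZ_t)_+^2/2$. By (A.3) and (A.5),
\[
t\Lambda(zs,s^2/2)-zsc_t\le O(1)
\]
for $0\le z<z_0$ and for small negative $z$. Hence $c_t/t$ is bounded as $t\to\infty$. Let $\mathcal A$ be its set of limit points. For every $a\in\mathcal A$, the interval $I_a$ contains $[0,z_0)$ and a neighbourhood of 0.

If some triplet under consideration is not trivial, we choose signs so that it has $\sigma>0$ or $\nu((0,\infty))>0$. Then $z_0<\infty$, and there are $y_k\to\infty$ with
\[
\log\mu((y_k,\infty))\sim-z_0^2y_k^2/2.\tag{A.7}
\]
Since $\Psi_{a'}(z_0,s)=\Psi_a(z_0,s)+(a-a')z_0s\le0$ for all $a'\in\mathcal A$,
\[
a\in\mathcal A\text{ and }\Psi_a(z_0,s)=0\text{ for some }s\quad\Longrightarrow\quad a=\min\mathcal A.\tag{A.8}
\]

\head{The heavy case:} there is no such $\delta$. We choose signs so that, for some $y_k\to\infty$,
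\[
t_k:=-\log\mu((-\infty,-y_k))=o(y_k^2).\tag{A.9}
\]
Note that $t_k\to\infty$.

\head{Lemma 6.} \textit{If some $\tau_\rho$ is not trivial, then $\tau_1$ is regular.}

\head{Proof.} For $\tau_\rho=(\sigma,\nu,l)$ and $v>0$,
\[
W(vx_j(\rho))/w_j\to\sigma^2/v^2+\int\min(y^2/v^2,1)\,\nu(dy)+l .
\]
If $\tau_\rho$ is not finite, this limit tends to $\infty$ as $v\to0$ and to $l$ as $v\to\infty$. For $\rho'>l$, the ratio $x_j(\rho')/x_j(\rho)$ then stays in a compact subset of $(0,\infty)$, so $\tau_{\rho'}$ is a dilation of $\tau_\rho$. Consequently all non-finite triplets have the same $l$, and it suffices to find one regular $\tau_\rho$.

In the light case, fix $r>0$ and take $t=y_k^2/r^2$. By (A.7) and Lemma 3(ii), some $\tau_\rho$ satisfies the hypotheses of Lemma 5 with $z=z_0$ along a subsequence. By (A.8), the value $a$ depends only on $\rho$. One $\rho$ occurs for uncountably many $r$, and for it $\Psi_a(z_0,\cdot)\equiv0$. Letting $s\to0$ gives $l=0$. If $\tau_\rho$ were finite, we would have $\Psi_a(z_0,s)=cs-\nu(\R)+o(1)$ as $s\to\infty$ for some constant $c$. This forces $\nu=0$, contradicting $\rho>0$.

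In the heavy case, fix $\vartheta>0$ and take $t=\vartheta t_k$. By Lemma 4(iv) and (A.9), a finite triplet has $\PP(Z_t\le-y_k)=o(e^{-t_k})$. By Lemma 3(ii), non-finite triplets must therefore exist. Each of them has $\PP(Q_t<\infty)\le e^{H-tl}$, so the same lemma gives $\vartheta l\le1$. As $\vartheta$ is arbitrary, $l=0$. \hfill$\square$

\subsection*{A.3 The limiting process is stable}

Say that a regular triplet \emph{generates} $\mu$ if there are $\kappa_t$ satisfying (A.2) and numbers $c_t$ such that $Z_t$ has law $\mu$ for every $t>0$. This property is preserved by dilations and by linear changes of time. A regular $\tau_1$ generates $\mu$ by (A.5), because $0<Q_t<\infty$ a.s. Below, $Z$ has law $\mu$.

\head{Lemma 7.} \textit{In the light case, a triplet generating $\mu$ has either $\nu=0$, or $\sigma=0$ and $\nu$ equal to a multiple of some $\nu_{\alpha,p}$.}

\head{Proof.} \emph{Step 1: the drift.} Let $a=\min\mathcal A$. By (A.7), Lemma 5 and (A.8), we have $c_t/t\to a$ along $t=y_k^2/r^2$ for every $r>0$.

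\emph{Step 2: $\Psi_a(z_*,\cdot)\equiv0$ at each finite endpoint $z_*$ of $I=I_a$.} Take $z\notin I$ beyond $z_*$, and $s$ with $\Psi_a(z,s)>0$. Put $(u,q)=(\Lambda_\theta-a,-\Lambda_\lambda)$ at $(zs,s^2/2)$. The rate in Lemma 4(i) is
\[
E=zsu-s^2q/2-\Psi_a(z,s),
\]
and it is nonnegative. Hence $zu>0$ and $E<z^2u^2/(2q)$. Choose $0<r<|u|/\sqrt q$ with $E\le z^2r^2/2$. Lemma 4(i) at $t=y_k^2/r^2$, together with Step 1, gives
\[
\liminf y_k^{-2}\log\PP(\sgn(z)Z\ge y_k)\ge-z^2/2 .
\]
Let $z\to z_*$. Lemma 5 now applies to $z_*$ and $a$ for every $r>0$, which proves the claim.

\emph{Step 3: the heat equation.} Put $v=-\Psi_a$ and $\mathcal N=-\partial_z^2+z\partial_z$. Direct differentiation gives $s\partial_sv=\mathcal Nv$.

Consider $\mathcal N$ in $L^2(I,e^{-z^2/2}dz)$ with Dirichlet conditions at the finite endpoints; there is at least one such endpoint. Multiplication by $e^{-z^2/4}$ turns $\mathcal N$ into the harmonic oscillator on $I$. By Sturm--Liouville theory [13, Chapter 9], it has an orthonormal basis of eigenfunctions $e_i$, with eigenvalues $0<\omega_1<\omega_2<\cdots$ and $e_1>0$ inside $I$.

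If $I$ is a half-line, then $\sigma=0$ and $\nu$ is carried by $(0,\infty)$. By (A.6), $\partial_z^2v$ is then bounded on $I$. In all cases, therefore, $v$ and $\mathcal Nv$ are $O(1+z^2)$ on $I$, locally uniformly in $s$. By Step 2, $v(\cdot,s)$ lies in the domain of $\mathcal N$. The equation gives $\langle v(\cdot,s),e_i\rangle=C_is^{\omega_i}$.

The function $v(\cdot,s)$ is concave and nonnegative on $I$, which contains some $[-\delta,\delta]$. Thus $v(z,s)\le(1+|z|/\delta)v(0,s)$ on $I$, and $v(z,s)\ge v(0,s)/2$ for $|z|\le\delta/2$. It follows that
\[
|C_i|s^{\omega_i}\le\|v(\cdot,s)\|\le Cv(0,s)\le C'\langle v(\cdot,s),e_1\rangle=C'C_1s^{\omega_1}.
\]
Letting $s\to\infty$ gives $C_i=0$ for $i\ge2$. Hence
\[
\Psi_a(z,s)=-C_1s^\alpha e_1(z)\quad(z\in I),\qquad\alpha=\omega_1.\tag{A.10}
\]
By (A.6) and uniqueness of Laplace transforms, $\sigma^2s^2=\sigma^2s^\alpha$ and $\nu(\cdot/s)=s^\alpha\nu$ for all $s$. If $\nu\ne0$, it is a homogeneous L\'evy measure, so $0<\alpha<2$ and $\sigma=0$. \hfill$\square$

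\head{Lemma 8.} \textit{In the heavy case the following hold.\\
(i) A triplet generating $\mu$ has $\sigma=0$ and $\nu(|y|>x)=Cx^{-\alpha}$, where $\alpha\in(0,2)$ depends only on $\mu$.\\
(ii) Let $\nu_1,\nu_2$ generate $\mu$, both with $C=1$. Let $p_i$ be the density of $\nu_i$ with respect to $\nu_{\alpha,1}$ on $(0,\infty)$. Let $c^{(i)}$ and $h^{(i)}$ be the corresponding $c_t$ and mass of $\kappa_t$ at $t=t_k$. Then $c^{(i)}/t_k\to\infty$ and $c^{(1)}/c^{(2)}\to1$. The difference $p_1-p_2$ is a.e. constant, and it is zero unless $\alpha=1/2$.\\
(iii) If $\nu_1=\nu_2$ in (ii), then $(c^{(1)}-c^{(2)})/t_k\to0$. If also $c^{(1)}=c^{(2)}$ for all $k$, then $h^{(1)}-h^{(2)}\to0$.\\
(iv) The measure $\nu$ in (i) is a multiple of some $\nu_{\alpha,p}$.}

\head{Proof.} (i) If $\sigma>0$, then (A.3) gives $U_t/\sqrt t\Rightarrow N(0,\sigma^2)$ and $Q_t/t\to\sigma^2$ as $t\to0$. This makes $\mu$ normal, which is excluded. So $\sigma=0$ and $\nu(\R)=\infty$.

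Put $\phi(\lambda)=-\Lambda(0,\lambda)$ and $J(q)=\sup_{\lambda>0}\{\phi(\lambda)-\lambda q\}$. The function $J$ is continuous, is strictly decreasing where positive, and has limits $J(0)=\infty$ and $J(\infty)=0$. For $0<q<\phi'(0+)$, the supremum is attained at the solution $\lambda(q)$ of $\phi'(\lambda)=q$.

Suppose $t\to\infty$, $x^2/t\to\infty$ and $(c_t)_+^2/(tx^2)\to q\in[0,\infty]$. We claim that
\[
-t^{-1}\log\PP(Z<-x)\to J(q).\tag{A.11}
\]
By Lemma 4(ii), outside an event of probability $e^{-Mt}$, the inequality $Z_t<-x$ implies $(x-\sqrt t)\sqrt{Q_t}\le(c_t)_++Ct$. So for $q<\infty$, all $\eta,M>0$ and large $t$,
\[
\PP(Z_t<-x,\ Q_t>(q+\eta)t)\le e^{-Mt}.\tag{A.12}
\]
Chebyshev's inequality for $e^{-\lambda Q_t}$ now gives the upper bound on the probability in (A.11). For the lower bound let $q>0$, so that $c_t/t\to\infty$. Take $0<q'<\min(q,\phi'(0+))$. If $U_t=O(t)$ and $Q_t/t$ is near $q'$, then $Z_t<-x$. Apply Lemma 4(i) at $(0,\lambda(q'))$ and let $q'$ increase. This proves (A.11).

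Take $t=\vartheta t_k$ and $x=y_k$. By (A.9) and (A.11), every limit point $q$ of $(c_t)_+^2/(ty_k^2)$ solves $J(q)=1/\vartheta$. The ratio therefore converges to the unique solution $q_\vartheta\in(0,\infty)$. Applying (A.11) again gives, for $w>0$,
\[
-t_k^{-1}\log\PP(Z<-y_k/\sqrt w)\to J(wq_\vartheta)/J(q_\vartheta).
\]
The left side does not involve $\vartheta$. So $J(wq)/J(q)$ is the same for all $q$ with $J(q)>0$. Taking $q$ small shows that this ratio is positive. Hence $J$ is positive everywhere and $J(q)=Cq^{-\beta}$, where $\beta>0$ depends only on $\mu$.

It follows that $\phi(\lambda)=\inf_q\{J(q)+\lambda q\}$ is a multiple of $\lambda^{\alpha/2}$, with $\alpha=2\beta/(1+\beta)$. Since $\phi(\lambda)=\int(1-e^{-\lambda y^2})\nu(dy)$, this proves (i).

(ii) Let $t=t_k$. We have just shown that $c^{(i)}\sim y_k\sqrt{tq_1}$, which gives the first two assertions. We now refine (A.11), omitting the index $i$ for the moment. Splitting the jumps at $t^{1/\alpha}$ shows that $U_t$ and $\sqrt{Q_t}$ are $O_P(t^{1+1/\alpha})$. Since $Z_t$ has a fixed law, $c=O(t^{1+1/\alpha})$.

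Let $G_t$ be the distribution function of the sum of all squared jumps before deletion. It is the same for $\nu_1$ and $\nu_2$. It is positive stable of index $\alpha/2$, and $G_t(v)=G_1(vt^{-2/\alpha})$. The density satisfies $G_1'(v)\sim Cv^{-1-\beta/2}\exp(-C'v^{-\beta})$ as $v\downarrow0$; see [14, Section 2.5]. By l'H\^opital's rule there is $C_0>0$ with
\[
vG_t'(v)/G_t(v)\sim C_0\,t\,(v/t)^{-\beta},\tag{A.13}
\]
uniformly for $v/t$ in compact subsets of $(0,\infty)$.

By (A.2), deleted jumps have modulus at least $(t/H)^{1/\alpha}$, which is much larger than $\sqrt t$. So for fixed $C$ and large $t$,
\[
\text{deletion multiplies the law of $(U_t,Q_t)$ on $\{Q_t\le Ct\}$ by exactly $e^h$.}\tag{A.14}
\]

Fix $q>0$, and put $x=y_k\sqrt{q_1/q}$ and $u(q)=\Lambda_\theta(0,\lambda(q))$. Let $\varepsilon>0$. Chebyshev's inequality at $(\pm\theta,\lambda(q))$, with $\theta$ small, gives $\eta,\delta>0$ such that for large $t$
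\[
\PP(Q_t\le(q+\eta)t,\ |U_t-tu(q)|\ge\varepsilon t)\le e^{-t(J(q)+2\delta)}.
\]
Put $v_\pm=(c-tu(q)\pm\varepsilon t)^2/x^2$, so that $v_\pm\sim qt$. The last bound, with (A.11), (A.12) and (A.14), gives
\[
(1-e^{-\delta t})e^hG_t(v_-)\le\PP(Z<-x)\le(1+e^{-\delta t})e^hG_t(v_+).
\]
By (A.13), replacing $\varepsilon$ by $2\varepsilon$ changes $\log G_t(v_\pm)$ by an amount of order $t^2/c$. This is at least a power of $1/t$, so it absorbs the factors $1\pm e^{-\delta t}$. As $\varepsilon$ is arbitrary,
\[
\PP(Z<-x)=e^{h^{(i)}}G_t\big(\{c^{(i)}-tu_i(q)+o(t)\}^2/x^2\big),\qquad i=1,2 .
\]

Equate the two expressions and use (A.13):
\[
h^{(2)}-h^{(1)}=(2C_0+o(1))\,tq^{-\beta}\,\frac{c^{(1)}-c^{(2)}-t\{u_1(q)-u_2(q)\}+o(t)}{c^{(1)}}.
\]
The numbers $D_k=(c^{(1)}-c^{(2)})/t$ and $E_k=(h^{(2)}-h^{(1)})c^{(1)}/(2C_0t^2)$ do not depend on $q$, and
\[
D_k-(1+o(1))E_kq^\beta\to u_1(q)-u_2(q).
\]
Using two values of $q$ shows that $E_k$ and $D_k$ have finite limits $E$ and $D$. Therefore
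\[
u_1(q)-u_2(q)=D-Eq^\beta\qquad(q>0).\tag{A.15}
\]
With $\lambda=\lambda(q)$, the quantity $q^\beta$ is a multiple of $\lambda^{-\alpha/2}$. Differentiating (A.15) in $\lambda$ gives
\[
\int_0^\infty y^{2-\alpha}\{p_1(y)-p_2(y)\}e^{-\lambda y^2}dy=\text{const}\cdot\lambda^{-1-\alpha/2}.
\]
By uniqueness of Laplace transforms, $p_1-p_2$ is a.e. a multiple of $y^{2\alpha-1}$. It is bounded, so (ii) follows.

(iii) If $\nu_1=\nu_2$, then (A.15) gives $D=0$. Suppose the centerings also agree. By (A.11), (A.12) and (A.14), $\PP(Z<-x)$ is asymptotic to $e^{h^{(i)}}$ times a quantity that does not depend on $i$. Hence $h^{(1)}-h^{(2)}\to0$.

(iv) Normalize $\nu=\nu_1$ so that $C=1$, and let $w>0$. The measure $\nu_2$ with $p_2(y)=p_1(wy)$ is a multiple of a dilation of $\nu_1$, so it generates $\mu$. By (ii), $p_1(wy)-p_1(y)$ is a.e. constant. Iterating and using $0\le p_1\le1$ shows that the constant is zero. This holds for all $w$, so $p_1$ is a.e. constant. \hfill$\square$

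\subsection*{A.4 Proofs of Theorems 2--5}

\head{Proof of Theorem 2.} By scaling, $(0,\nu_{\alpha,p},0)$ generates $\mathcal Z(\alpha,p,h,\gamma)$ with $b(t)=(t/h)^{1/\alpha}$ and
\[
c_t=dt+gt^{1/\alpha}\quad(\alpha\ne1),\qquad c_t=t\{\gamma+(2p-1)\log t\}\quad(\alpha=1).\tag{A.16}
\]
Here $d=d(\alpha,p)$ is the drift whose removal makes the process strictly stable, and $g=\gamma-d$. When $\alpha=1$ and $p=1/2$, put $d=\gamma$ and $g=0$. We include $N(-\gamma,1)$ as the case $\alpha=2$, with triplet $(1,0,0)$, $h=d=0$ and $g=\gamma$.

Whenever $d$ and $g$ are defined, put $A(z)=\Psi_d(z,1)$. Then $\Psi_d(z,s)=s^\alpha A(z)$, and
\[
L(z,s):=\log\E e^{zs(U_1-\gamma)-s^2Q_1/2}=s^\alpha A(z)-gzs+h-w(z,s),
\]
where $w(z,s)=\int_{|y|>b(1)}e^{zsy-s^2y^2/2}\nu(dy)$. Both $w$ and $\partial_z^2w$ are nonnegative. They tend to zero as $s\to\infty$, uniformly for $|z|\le sb(1)/4$. By Tonelli's theorem and the substitution $v=s\sqrt{Q_1}$,
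\[
K(z):=\E\int_0^\infty ve^{zvZ-v^2/2}dv=\int_0^\infty e^{L(z,s)}\,\partial_z^2L(z,s)\,\frac{ds}{s}.\tag{A.17}
\]
The function $K$ depends only on the law of $Z$. Suppose now that two parameter sets give the same law.

\emph{The light case.} Here $c_t/t$ is bounded. By (A.16), $p=1/2$ if $\alpha=1$, and $g=0$ if $\alpha\le1$. So $K(z)$ is finite when $A(z)<0$ and infinite when $A(z)>0$. The function $A$ is strictly convex and $A(0)<0$. Hence the law determines the interval $I=\{A\le0\}\ne\R$.

Step 3 of the proof of Lemma 7 applies to $\Psi_d$. By (A.10), $I$ determines $\alpha$, and it determines $A$ up to a factor. The factor is fixed by $A(0)$, which depends only on $\alpha$. By (A.6), $A$ determines $\nu$, and then $d$.

It remains to compare $(g_1,h_1)$ with $(g_2,h_2)$. If $\alpha>1$, both endpoints of $I$ are finite. This follows from (A.6), together with $A'(0)<0$ when $p=1$ and $A'(0)>0$ when $p=0$. So in every case there is a finite endpoint $z_*$ with $g_1z_*\le0$.

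Let $z\to z_*$ from inside $I$. By Fatou's lemma, the integral (A.17) for the first parameter set tends to infinity. For both sets, the contribution of any bounded range of $s$ stays bounded. As $s\to\infty$, the ratio of the second integrand to the first is
\[
(1+o(1))\exp\{(g_1-g_2)zs+h_2-h_1\},
\]
uniformly for $z$ near $z_*$. The two integrals are equal, so $g_1=g_2$ and $h_1=h_2$.

\emph{The heavy case.} By Lemma 8 and (A.16), the two sets have the same $\alpha$, and $\alpha\le1$. If $\alpha=1$, Lemma 8(ii) and (iii) give equality of $p$, then of $\gamma$, then of $h$. If $\alpha<1$, then $c^{(1)}/c^{(2)}\to1$ and $c^{(i)}/t_k\to\infty$ give $g_1=g_2=g>0$. Once $p$ is identified, so is $\gamma$, and Lemma 8(iii) identifies $h$. Lemma 8(ii) identifies $p$ unless $\alpha=1/2$.

Let $\alpha=1/2$. Then $A(z)=pA_+(z)+(1-p)A_+(-z)$, where
\[
A_+(z)=\int(e^{zy-y^2/2}-1)\,\nu_{1/2,1}(dy).
\]
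As $z\to\infty$, we have $\log A_+(z)\sim z^2/2$, $A_+(-z)=O(z)$ and $A''(z)\le e^{z^2}$. Substituting $s=r^2$ in (A.17) gives
\[
K(z)\le2e^hA''(z)\int_0^\infty e^{rA(z)-gzr^2}dr .
\]
Hence $\limsup_{z\to\infty}4gz\log K(z)/A_+(z)^2\le p^2$. If $p>0$, restrict (A.17) to $|r-A(z)/(2gz)|\le1$. There $w$ and $\partial_z^2w$ tend to zero, so the limit exists and equals $p^2$. Thus $K$ determines $p$. \hfill$\square$

\head{Proof of Theorem 3.} Sufficiency follows from Theorems 1 and 2 and the absence of atoms. For necessity, let $T_n\Rightarrow\mu$.

Suppose first that $v_n\to\infty$ along a subsequence, and put $s_n^2=n\E Y_{n1}^2$. Then $b_n/s_n\to0$ along it. By (A.1) and Lindeberg's theorem, $\sum_k(Y_{nk}-\E Y_{n1})/s_n\Rightarrow N(0,1)$. By Chebyshev's inequality, $V_n/s_n\to1$ in probability. Hence $\mu=N(m,1)$ for some $m$. By (C), we may therefore assume $h_n\le H$ in all three parts.

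Take any $x_j\to\infty$ and construct the triplets $\tau_\rho$. If they are all trivial, $\mu$ is carried by $\{-1,1\}$ by Lemma 3. Otherwise Lemmas 6--8 show that $\tau_1$ is Gaussian or a multiple of $(0,\nu_{\alpha,p},0)$, and that it generates $\mu$. By (A.2), $\mu$ is then $N(m,1)$ or $\mathcal Z(\alpha,p,h,\gamma)$, respectively, and has no atoms.

By Theorem 2, $\mu$ determines which alternative occurs, and it determines $(\alpha,p)$. Since the limit in (A.4) has mass one, $\tau_1$ does not depend on the sequence $x_j$. Thus
\[
W(x)^{-1}(y^2\wedge1)\PP(X/x\in dy)
\]
converges weakly as $x\to\infty$. In the trivial case, $\PP(|X|>yx)\sim W(x)$ for each $y>0$, which proves (ii). In the Gaussian case $F\in D(2)$. In the stable case $\PP(|X|>yx)/W(x)\to Cy^{-\alpha}$ and $\PP(X>x)/W(x)\to Cp$, so $F\in D(\alpha,p)$.

In the last two cases, $\gamma_n$ is bounded by Theorem 1(iii) applied along subsequences. By Theorems 1 and 2, it has only one limit point. In the stable case the same holds for $h_n$. This proves (i) and (iii). \hfill$\square$

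\head{Proof of Theorem 4.} Suppose $F\in D(\alpha,1)$ and $h_n\to h<\infty$. Then
\[
\gamma_n=n\E\{Y_{n1}/a_n-\chi(X/a_n)\}\to\int\{yI(y\le h^{-1/\alpha})-\chi(y)\}\,\nu_{\alpha,1}(dy).
\]
For $h>0$ this follows from (A.4). For $h=0$ it follows from Karamata's theorem if $\alpha>1$, and from Fatou's lemma if $\alpha\le1$; in the last case the limit is $+\infty$. By Theorems 2 and 3, it remains to exclude the limits $N(m,1)$ with $m\ne0$ and the limits carried by $\{-1,1\}$.

If $v_n$ is unbounded, the first part of the preceding proof gives the limit $N(0,1)$. So let $h_n\le H$.

If the limit is $N(m,1)$, then $F\in D(2)$. For each $\varepsilon>0$,
\[
|\gamma_n|\le n\E\min\{(X/a_n)^3,X/a_n\}+\varepsilon H+n\PP(X>\varepsilon a_n).
\]
The first and last terms tend to zero, by the standard relation $\E XI(X>x)=o(xW(x))$ for $F\in D(2)$. Hence $m=0$.

If the limit is carried by $\{-1,1\}$, the tail is slowly varying. Then (A.4) holds with $w_j=W(x_j)$ and the triplet $(0,0,1)$. Take $t=H+1$ in Lemma 2. For every $K>1$,
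\[
c(j)\ge(K-1)\,n\PP(Kx_j<X\le b_n)-H\ge K-1-H-o(1).
\]
This contradicts the boundedness of $c(j)$. \hfill$\square$

\head{Proof of Theorem 5.} Let $n_k=\lceil e^{\sqrt k}\rceil$ and $x_k=e^{k^2}$. For $k\ge k_0$ put
\[
\PP(X/x_k\in dy)=n_k^{-1}\nu_{\alpha,1}(dy),\qquad1/k<y\le1,
\]
and place the remaining mass at 0. This is possible for large $k_0$, since $\sum k^\alpha/n_k<\infty$. Clearly $\E X^2=\infty$. Let $b_n=x_k$ for $n_k\le n<n_{k+1}$, so that $n/n_k\to1$.

The blocks below the $k$th contribute at most $nx_{k-1}=o(x_k)$ to the sum, to its mean and to $V_n$. On the $k$th block, $n\PP(X/x_k\in dy)=(n/n_k)\nu_{\alpha,1}(dy)$, and $n(k^\alpha/n_k)^2\to0$. The transform computation in Lemma 2 therefore gives the stated limit with $h=1$.

The tail of $X$ is constant on $[x_{k-1},x_k/k]$, so it is not regularly varying with a negative index. Also $\E X=\infty$, so $F\notin D(2)$. \hfill$\square$

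\begin{thebibliography}{99}
\bibitem{1} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.
\bibitem{2} L. Breiman, First exit times from a square root boundary, \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} II, Part 2 (1967), 9--16.
\bibitem{3} A. Chakrabarty and G. Samorodnitsky, Understanding heavy tails in a bounded world or, is a truncated heavy tail heavy or not?, \emph{Stoch. Models} 28 (2012), 109--143.
\bibitem{4} G. P. Chistyakov and F. G\"otze, Limit distributions of Studentized means, \emph{Ann. Probab.} 32 (2004), 28--77.
\bibitem{5} E. Gin\'e, F. G\"otze and D. M. Mason, When is the Student $t$-statistic asymptotically standard normal?, \emph{Ann. Probab.} 25 (1997), 1514--1531.
\bibitem{6} B.-Y. Jing, Q.-M. Shao and W. Zhou, Towards a universal self-normalized moderate deviation, \emph{Trans. Amer. Math. Soc.} 360 (2008), 4263--4285.
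\bibitem{7} X. Li, S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu, Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays, arXiv:2611.08137 (2026).
\bibitem{8} B. F. Logan, C. L. Mallows, S. O. Rice and L. A. Shepp, Limit distributions of self-normalized sums, \emph{Ann. Probab.} 1 (1973), 788--809.
\bibitem{9} D. M. Mason, The asymptotic distribution of self-normalized triangular arrays, \emph{J. Theoret. Probab.} 18 (2005), 853--870.
\bibitem{10} Q.-M. Shao, Self-normalized large deviations, \emph{Ann. Probab.} 25 (1997), 285--328.
\bibitem{11} Q.-M. Shao, On necessary and sufficient conditions for the self-normalized central limit theorem, \emph{Sci. China Math.} 61 (2018), 1741--1748.
\bibitem{12} F. Tang and D. Han, Hypothesis test of a truncated sample mean for the extremely heavy-tailed distributions, arXiv:2112.02742 (2021).
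\bibitem{13} G. Teschl, \emph{Mathematical Methods in Quantum Mechanics}, 2nd ed., American Mathematical Society, 2014.
\bibitem{14} V. M. Zolotarev, \emph{One-dimensional Stable Distributions}, American Mathematical Society, 1986.
\end{thebibliography}

\end{document}
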